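\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cl}{\mathsf{cl}\,}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\cspan}{\overline{\mathsf{span}}\,}

\begin{document}

\title[Fenchel--Moreau identities and chains of faces]{Fenchel--Moreau identities, interior points and chains of faces}
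\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Xia proved the Fenchel--Moreau identity for nondecreasing convex functions on a closed pointed cone in a Hilbert space under two hypotheses. The first asks that every face be closed and have an interior point in its closed span. We show that if the identity holds while this hypothesis fails, then the dual cone has an infinite decreasing chain of closed faces, and the cone itself has chains of closed faces of every finite length. As a consequence, a self-dual cone satisfies the two hypotheses if and only if the identity holds on it and it has no infinite chain of closed faces. We also construct a self-dual cone in $l^2$ whose nonzero proper closed faces are rays, together with an additive, lower semicontinuous, densely finite function on it that is positive away from the origin and has monotone biconjugate zero.
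\end{abstract}

\maketitle

\section{Introduction}

Let $\C$ be a closed pointed convex cone whose span is dense in a real Hilbert space $\cH$, and let $\C^\vee$ be its dual cone. The monotone conjugate and biconjugate of $f:\C\to(-\infty,\infty]$ are
\begin{align}
 f^*(v)&=\sup_{x\in\C}\{\la v,x\ra-f(x)\},\quad\forall v\in\C^\vee,\label{eq:conj}\\
 f^{**}(x)&=\sup_{v\in\C^\vee}\{\la v,x\ra-f^*(v)\},\quad\forall x\in\C.\label{eq:biconj}
\end{align}
We say that $\C$ has the \textit{Fenchel--Moreau property} if $f=f^{**}$ whenever $f$ is proper, convex, lower semicontinuous, and nondecreasing for the order induced by $\C$. The classical example is the orthant $[0,\infty)^d$ (see \cite[Theorem~12.4]{Roc}).

\smallskip

Motivated by Hamilton--Jacobi equations from mean-field disordered systems, Chen and Xia \cite{CX} established this property under two hypotheses, recalled below as (H1) and (H2). The first says that each face of $\C$ is closed and has an interior point in its closed span. The second says that positive functionals extend from each face to $\C$. They deduced the property for perfect cones. In finite dimensions, these are the cones whose faces are all self-dual, as introduced by Barker \cite{Bar}. In infinite dimensions, the definition in \cite{CX} also asks for interior points.

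\smallskip

Hypothesis (H1) is automatic in finite dimensions but restrictive in general. It fails for the nonnegative orthant of $l^2$, on which the identity is nevertheless true. One may therefore suspect that interior points are only a convenience of the proof, at least when the faces are as simple as those of the circular cone. The following example shows otherwise. With $t^\pm=\max\{\pm t,0\}$, set
\begin{align}\label{eq:egg}
 \C=\Big\{x\in l^2(\N):\ \Big(\sum_{n\geq1}n^{-2}(x_n^+)^2+n^2(x_n^-)^2\Big)^{\frac12}\leq x_0\Big\}.
\end{align}
This cone is self-dual, satisfies (H2), and its nonzero proper closed faces are rays. The function
\begin{align}\label{eq:egg_f}
 f(x)=\frac{\pi}{\sqrt6}\,x_0+\sum_{k\geq1}x_{2k}-\sum_{k\geq1}\frac{x_{2k-1}}{(2k-1)^2}
\end{align}
is additive and lower semicontinuous on $\C$, with values in $(0,\infty]$ away from the origin. Yet $f^{**}=0$.

\smallskip

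Our main result, Theorem~\ref{th:main}, shows that this failure is a general phenomenon. It is a lower bound on the facial structure of any cone that has the Fenchel--Moreau property and violates (H1): the dual cone has an infinite chain of closed faces, and the cone has arbitrarily long ones. Thus, among self-dual cones without infinite chains of closed faces, the theorem of Chen and Xia cannot be extended to a single further cone. Conversely, every self-dual cone that their theorem covers belongs to this class.

\smallskip

Two separate arguments are involved. For the chain in $\C^\vee$, the lack of interior points gives an additive function not represented by any vector. The identity forces the convex set of its nonnegative linear perturbations to have no extreme point, and we descend through the faces of that set. For the chains in $\C$, we use successive approximation to show that every closed face passing through a suitable open set contains a point with a supporting functional of controlled norm.

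\smallskip

Let us describe the relation to earlier work. The necessary condition in \cite[Proposition~2.4]{CX} is finite-dimensional and concerns (H2). In finite dimensions, cones satisfying (H2) are called nice, and their relation to facial exposedness is studied in \cite{Pat,Ros}. We know of no earlier result on the necessity of (H1). The name of the property is taken from \cite{CX2}, where a variant that agrees with ours on self-dual cones is used to derive Hopf-type formulas. For operator algebras, positive separation theorems of the same nature are due to Haagerup \cite{Haa} and Choi \cite{Choi}, and we borrow the word \textit{weight} from that setting. Our second argument uses the Bishop--Phelps--Bollob\'as perturbation \cite{BP,Bol} and the decomposition of the support points into countably many closed sets (cf.\ \cite{Phe}). For points of a cone that have no supporting functional, including examples going back to Klee, we refer to \cite[Section~2]{GW}.

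\smallskip

Section~\ref{s:main} contains the definitions and the statements. Section~\ref{s:prelim} develops the geometric tools, Section~\ref{s:proof} proves the main theorem and its corollaries, and Section~\ref{s:examples} treats the examples.

\section{Definitions and main results}\label{s:main}

Throughout, $\cH$ is a real Hilbert space, not necessarily separable, with inner product $\la\cdot,\cdot\ra$ and norm $|\cdot|$. Cones are convex and contain the origin. The cone $\C$ is always closed and pointed, and we assume without loss of generality that its closed linear span $\cspan\C$ is $\cH$.

\subsection{Definitions related to cones}

We write $x\preceq y$ when $y-x\in\C$. For a cone $\F$, let $\sP_\F$ be the orthogonal projection onto $\cspan\F$, and let
\begin{align*}
 \F^\vee=\{w\in\cspan\F:\ \la w,x\ra\geq0,\ \forall x\in\F\}.
\end{align*}
We call $\F$ \textit{self-dual} if $\F^\vee=\F$, and \textit{solid} if it has an interior point relative to $\cspan\F$. Note that $\C^\vee$ is closed and pointed, that its span is dense in $\cH$, and that $(\C^\vee)^\vee=\C$. We call $\C$ \textit{locally compact} if its closed bounded subsets are compact.

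\smallskip

A cone $\F\subset\C$ is a \textit{face} if $0\preceq x\preceq y$ and $y\in\F$ imply $x\in\F$. Faces need not be closed. A face of a closed face of $\C$ is a face of $\C$. For $e\in\C$, we denote by $\F[e]$ the smallest closed face containing $e$. A \textit{chain} is a family of faces totally ordered by inclusion, and $\F_0\subsetneq\dots\subsetneq\F_m$ is said to have length $m$. As in \cite{CX}, $\C$ is \textit{perfect} if all its faces are self-dual and solid. The two hypotheses of \cite{CX} are the following.
\begin{itemize}
 \item[(H1)] All faces of $\C$ are closed and solid.
 \item[(H2)] The inclusion $\F^\vee\subset\sP_\F(\C^\vee)$ holds for all faces $\F$ of $\C$.
\end{itemize}

\subsection{Definitions related to functions}

Let $\Gamma_\nearrow(\C)$ be the set of convex, lower semicontinuous (l.s.c.) functions $f:\C\to(-\infty,\infty]$ that are not identically $\infty$ and satisfy $f(x)\leq f(y)$ for $0\preceq x\preceq y$. The Fenchel--Moreau property means that $f=f^{**}$ for all $f\in\Gamma_\nearrow(\C)$.

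\smallskip

A \textit{weight} on $\C$ is an l.s.c.\ function $\phi:\C\to[0,\infty]$ such that
\begin{align*}
 \phi(sx+ty)=s\phi(x)+t\phi(y),\quad\forall x,y\in\C,\ \forall s,t\geq0,
\end{align*}
with the convention $0\cdot\infty=0$. A weight belongs to $\Gamma_\nearrow(\C)$, and its zero set is a closed face. A weight on a closed face becomes a weight on $\C$ when extended by $\infty$.

\subsection{Main results}

We first record the result whose sharpness is under study.

\begin{Th}[{\cite[Theorem~2.2 and Corollary~2.3]{CX}}]\label{th:CX}
If $\C$ satisfies {\rm(H1)} and {\rm(H2)}, then it has the Fenchel--Moreau property. In particular, perfect cones have this property.
\end{Th}

Our lower bound is the following.

\begin{Th}\label{th:main}
Suppose that $\C$ has the Fenchel--Moreau property and does not satisfy {\rm(H1)}. Then
\begin{enumerate}
 \item $\C^\vee$ has an infinite strictly decreasing sequence of closed faces;
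 \item $\C$ has chains of closed faces of every finite length;
 \item if, in addition, $\C$ is locally compact or $\C^\vee$ has the Fenchel--Moreau property, then $\C$ has an infinite strictly increasing sequence of closed faces.
\end{enumerate}
\end{Th}

The proof uses the identity $f=f^{**}$ only for weights. By Lemma~\ref{l:H1} below, (H1) rules out a sequence as in (3), so in the cases covered by (3) the existence of such a sequence is equivalent to the failure of (H1). We do not know whether the additional assumption in (3) can be removed.

\smallskip

The theorem leads to converses of both statements in Theorem~\ref{th:CX}.

\begin{Cor}\label{cor:converse}
\leavevmode
\begin{enumerate}
 \item Suppose that $\C^\vee$ has no infinite strictly decreasing sequence of faces. Then $\C$ has the Fenchel--Moreau property if and only if it satisfies {\rm(H1)} and {\rm(H2)}.
 \item Suppose that $\C$ is self-dual. Then $\C$ satisfies {\rm(H1)} and {\rm(H2)} if and only if it has the Fenchel--Moreau property and no infinite chain of closed faces.
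\end{enumerate}
\end{Cor}

\begin{Cor}\label{cor:perfect}
Suppose that every closed face of $\C$ is self-dual and that $\C$ contains no infinite orthonormal sequence. Then $\C$ has the Fenchel--Moreau property if and only if it is perfect.
\end{Cor}

The orthant of $l^2$ shows that the restrictions on chains and on orthonormal sequences are needed (see Section~\ref{s:orthant}). Lastly, without interior points the identity can fail completely, even when (H2) holds and all chains of closed faces have length at most two.

\begin{Th}\label{th:examples}
\leavevmode
\begin{enumerate}
 \item The cone \eqref{eq:egg} is self-dual and satisfies {\rm(H2)}. The closure of each of its faces is $\{0\}$, a ray or the whole cone, and hence is self-dual. The function \eqref{eq:egg_f} is a weight, is finite on a dense subset of the cone, is strictly positive away from the origin, and satisfies $f^{**}=0$.
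 \item There is a closed pointed cone in $l^2(\N)$ that satisfies {\rm(H2)}, whose nonzero proper faces are all rays, and that carries a nonzero real-valued continuous weight $f$ with $f^{**}=0$.
\end{enumerate}
\end{Th}

By (1), perfectness cannot be weakened in Theorem~\ref{th:CX} to the self-duality of the closures of all faces. By (2), hypothesis (H1) cannot be weakened to the closedness of all faces.

\section{Preliminaries}\label{s:prelim}

We consider the following exposedness condition.
\begin{itemize}
 \item[(E)] For every closed face $\F$ and every $x\in\C\setminus\F$, there is $v\in\C^\vee\cap\F^\perp$ such that $\la v,x\ra>0$.
\end{itemize}
After collecting some basic facts, we prove a result in which no conjugates appear.

\begin{Prop}\label{p:primal}
Assume {\rm(E)}, and suppose that $\F[e]$ is not solid for some $e\in\C$. Then $\C$ has chains of closed faces of every finite length. If $\C$ is also locally compact, then it has an infinite strictly increasing sequence of closed faces.
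\end{Prop}

\subsection{Basic results}

For a nonempty closed convex set $K$, let $\Pi_K$ be the metric projection onto $K$. It is $1$-Lipschitz, and $p=\Pi_Ka$ satisfies
\begin{align}\label{eq:proj}
 \la p-a,y-p\ra\geq0,\quad\forall y\in K
\end{align}
(see \cite[Chapters~3 and~4]{BC}). If $K$ is a cone, it follows that $p-a$ is nonnegative on $K$ and orthogonal to $p$. This gives a Hilbert space form of the Bishop--Phelps--Bollob\'as perturbation.

\begin{Lemma}\label{l:BPB}
Let $K$ be a closed cone, let $y\in K$, and let $u\in\cH$ be nonnegative on $K$. Then there are $p\in K$ and $w\in\cH$, nonnegative on $K$, such that
\begin{align*}
 \la w,p\ra=0,\qquad |p-y|^2=|w-u|^2\leq\la u,y\ra.
\end{align*}
\end{Lemma}

\begin{proof}
Take $p=\Pi_K(y-u)$ and $w=p-y+u$. Only the inequality remains to be checked, and it follows from
\begin{equation*}
 |p-y|^2=\la w-u,p-y\ra=\la u,y\ra-\la w,y\ra-\la u,p\ra.\qedhere
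\end{equation*}
\end{proof}

\begin{Lemma}\label{l:weight}
For every weight $\phi$ and every $x\in\C$,
\begin{align}\label{eq:weight}
 \phi^{**}(x)=\sup\{\la v,x\ra:\ v\in\C^\vee,\ \la v,\cdot\ra\leq\phi\text{ on }\C\}.
\end{align}
Moreover, the Fenchel--Moreau property implies {\rm(E)}.
\end{Lemma}

\begin{proof}
By \eqref{eq:conj} and homogeneity, $\phi^*(v)$ is $0$ if $\la v,\cdot\ra\leq\phi$ and is $\infty$ otherwise. Inserting this into \eqref{eq:biconj} gives \eqref{eq:weight}. For (E), apply \eqref{eq:weight} to the weight equal to $0$ on $\F$ and $\infty$ elsewhere.
\end{proof}

\begin{Lemma}\label{l:H1}
Hypothesis {\rm(H1)} holds if and only if $\C$ has no infinite strictly increasing sequence of closed faces and $\F[e]$ is solid for every $e\in\C$.
\end{Lemma}

\begin{proof}
If $x$ is interior to a face $\G$ relative to $\cspan\G$, then each $y\in\G$ satisfies $\eps y\preceq x$ for small $\eps>0$. Hence every face containing $x$ contains $\G$.

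Assume (H1). The union of an increasing sequence of faces is a face, so it has a relative interior point. This point lies in some member of the sequence, which therefore equals the union. The solidity of $\F[e]$ is part of (H1).

Conversely, assume the two conditions and let $\F$ be any face. Choose $e\in\F$ so that $\G=\F[e]$ is maximal in $\{\F[x]:x\in\F\}$. For $y\in\F$, the face $\F[e+y]$ contains both $\G$ and $y$, so $y\in\G$ by maximality. Thus $\F\subset\G$. If $e$ were on the relative boundary of the solid cone $\G$, there would be a nonzero $w\in\G^\vee$ orthogonal to $e$, and $\G\cap w^\perp$ would be a smaller closed face containing $e$. Hence $e$ is a relative interior point of $\G$, which yields $\G\subset\F$. So $\F=\G$ is closed and solid.
\end{proof}

\subsection{Proof of Proposition~\ref{p:primal}}

Condition (E) passes to any closed face $\G$, since $v$ can be replaced by $\sP_\G v\in\G^\vee$. Local compactness passes to $\G$ as well. We can therefore assume that $\C=\F[e]$ and that $\C$ has empty interior in $\cH$. Then $\la u,e\ra>0$ for every nonzero $u\in\C^\vee$, because $\C\cap u^\perp$ is a proper closed face. For integers $k\geq1$, set
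\begin{align*}
 B_k&=\{u\in\C^\vee:\ \la u,e\ra=1,\ |u|\leq k\},\\
 S_k&=\{x\in\C:\ \la u,x\ra=0\text{ for some }u\in B_k\}.
\end{align*}
Since $B_k$ is weakly compact, $S_k$ is closed. A proper closed face does not contain $e$, so (E) gives
\begin{align}\label{eq:cover}
 \F\subset\bigcup_{k\geq1}S_k\quad\text{for every closed face }\F\neq\C.
\end{align}
In this subsection, open subsets of $\C$ are understood in the relative topology. The main step is the next lemma.

\begin{Lemma}\label{l:trap}
For every nonempty open $W\subset\C$, there are $k\geq1$ and a nonempty open $W'\subset\C$ such that every closed face meeting $W'$ also meets $W\cap S_k$.
\end{Lemma}

\begin{proof}
Suppose that the statement fails for some $W$. We will construct a weight whose zero set violates \eqref{eq:cover}. Let us call $(x,u)\in\C\times\C^\vee$ an \textit{orthogonal pair} if $\la u,x\ra=0$.

\smallskip

\textit{Step 1.} Let $(x,u)$ be an orthogonal pair with $x\in W$, and let $k\geq1$ and $\delta>0$. We show that there is an orthogonal pair $(x',u')$ such that
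\begin{align}\label{eq:step}
 x'\in W\setminus S_k,\qquad|x'-x|<\delta,\qquad\dist(u'-u,\C^\vee)<\delta.
\end{align}

Choose $\eta\in(0,\delta/3)$ so that $W$ contains all points of $\C$ within distance $3\eta$ of $x$. The set
\begin{align*}
 W'=\{y\in\C:\ |y-x|<\eta,\ \la u,y\ra<\eta^2\}
\end{align*}
is open and contains $x$. By our assumption, some closed face $\F$ contains a point $y\in W'$ and is disjoint from $W\cap S_k$. Lemma~\ref{l:BPB} with $K=\F$ gives $p\in\F$ and a vector $w$, nonnegative on $\F$, such that
\begin{align*}
 \la w,p\ra=0,\qquad|p-x|<2\eta,\qquad|w-u|<\eta.
\end{align*}
Since $p\in\F\cap W$, we have $p\notin S_k$. Fix $\theta\in(0,\eta)$ with $\theta<\dist(p,S_k)$.

The vector $w$ need not belong to $\C^\vee$. To correct this, we set
\begin{align*}
 D=\{v\in\C^\vee:\ \la v,p\ra<\theta^2\}
\end{align*}
and claim that $w\in\cl(D-\C^\vee)$. Otherwise, separation gives $z\in\cH$ such that
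\begin{align}\label{eq:sep}
 \la w,z\ra>s:=\sup\{\la v-v',z\ra:\ v\in D,\ v'\in\C^\vee\}\geq0.
\end{align}
As $s$ is finite, $z$ is nonnegative on $\C^\vee$, and so $z\in\C$. For $v\in\C^\vee$ and $r>\la v,p\ra$, we have $\theta^2v/r\in D$ and hence $\la v,z\ra\leq s\theta^{-2}r$. Letting $r$ decrease to $\la v,p\ra$ and then varying $v$, we obtain $z\preceq s\theta^{-2}p$. Since $\F$ is a face, it contains $s\theta^{-2}p-z$. Therefore $\la w,z\ra\leq s\theta^{-2}\la w,p\ra=0$, which contradicts \eqref{eq:sep}.

By the claim, there is $v\in D$ with $\dist(v-w,\C^\vee)<\eta$. Lemma~\ref{l:BPB}, applied with $K=\C$ to $p$ and $v$, gives an orthogonal pair $(x',u')$ with $|x'-p|=|u'-v|<\theta$. Then $x'\notin S_k$ and $|x'-x|<3\eta$. Moreover,
\begin{align*}
 \dist(u'-u,\C^\vee)\leq|u'-v|+\dist(v-w,\C^\vee)+|w-u|<3\eta.
\end{align*}
This proves \eqref{eq:step}.

\smallskip

\textit{Step 2.} Since $\C$ has empty interior, we can take $a\notin\C$ so close to a point of $W$ that $x_0=\Pi_\C a\in W$. Let $u_0$ be a positive multiple of $x_0-a$ with $\la u_0,e\ra>|e|$. Then $(x_0,u_0)$ is an orthogonal pair. For $k\geq1$, we obtain $(x_k,u_k)$ by applying Step~1 to $(x_{k-1},u_{k-1})$, with this $k$ and with
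\begin{align*}
 \delta=2^{-k}\min\{1,\ \dist(x_1,S_1),\dots,\dist(x_{k-1},S_{k-1})\}.
\end{align*}
The points $x_k$ converge to some $x\in\C$, and $|x-x_j|\leq\frac12\dist(x_j,S_j)$ for all $j\geq1$. Consequently,
\begin{align}\label{eq:escape}
 x\notin\bigcup_{j\geq1}S_j.
\end{align}

By \eqref{eq:step}, we can write $u_k-u_{k-1}=v_k+r_k$ with $v_k\in\C^\vee$ and $|r_k|<2^{-k}$. For $y\in\C$, define
\begin{align*}
 \phi(y)=\lim_{k\to\infty}\la u_k,y\ra=\Big\la u_0+\sum_{k\geq1}r_k,\,y\Big\ra+\sum_{k\geq1}\la v_k,y\ra.
\end{align*}
The first expression is nonnegative, and the second is additive, homogeneous and l.s.c. So $\phi$ is a weight, and $\phi(e)\geq\la u_0,e\ra-|e|>0$. For $j<k$, we have
\begin{align*}
 0=\la u_k,x_k\ra\geq\la u_j,x_k\ra-2^{-j}|x_k|.
\end{align*}
Sending $k\to\infty$ and then $j\to\infty$ yields $\phi(x)=0$. Hence $x$ belongs to the proper closed face $\{\phi=0\}$, which is impossible by \eqref{eq:cover} and \eqref{eq:escape}.
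\end{proof}

We return to the proposition. Let $W_1$ be a nonempty bounded open subset of $\C$. Given $W_i$, let $k_i$ and $W_i'$ be supplied by Lemma~\ref{l:trap}. For $y\in W_i'$ and small $\eps>0$, the point $y+\eps e$ belongs to $W_i'\setminus S_{k_i}$. Since $S_{k_i}$ is closed, we can choose a nonempty bounded open set $W_{i+1}$ such that
\begin{align}\label{eq:W}
 W_{i+1}\subset W_i',\qquad(\cl W_{i+1})\cap S_{k_i}=\emptyset.
\end{align}

Fix $m\geq1$. We construct closed faces $\F_i^m$ meeting $W_i$ by downward induction, starting from $\F^m_{m+1}=\C$. If $\F^m_{i+1}$ meets $W_{i+1}$, then it contains a point $x_i^m\in W_i\cap S_{k_i}$. Pick $u_i^m\in B_{k_i}$ orthogonal to $x_i^m$, and set
\begin{align*}
 \F_i^m=\F_{i+1}^m\cap(u_i^m)^\perp.
\end{align*}
This closed face contains $x_i^m\in W_i$. It lies in $S_{k_i}$, so it misses $W_{i+1}$ by \eqref{eq:W}. Therefore $\F_1^m\subsetneq\dots\subsetneq\F_{m+1}^m$ is a chain of length $m$.

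\smallskip

Now let $\C$ be locally compact. Along a diagonal subsequence of $m$, for every $i$, the points $x_i^m$ converge in norm to some $\bar x_i\in\cl W_i$, and the vectors $u_i^m$ converge weakly to some $\bar u_i\in B_{k_i}$. Since $\la u_j^m,x_i^m\ra=0$ for $i\leq j\leq m$, we get $\la\bar u_j,\bar x_i\ra=0$ for $i\leq j$. On the other hand, $\la\bar u_i,\bar x_{i+1}\ra>0$ by \eqref{eq:W}. The closed faces $\G_i=\C\cap\bigcap_{j\geq i}\bar u_j^\perp$ increase with $i$, and $\bar x_{i+1}\in\G_{i+1}\setminus\G_i$. This completes the proof of Proposition~\ref{p:primal}.

\section{Proof of Theorem~\ref{th:main}}\label{s:proof}

Assume that $\C$ has the Fenchel--Moreau property and violates (H1). By Lemma~\ref{l:weight}, condition (E) holds. If $\C$ has an infinite strictly increasing sequence of closed faces $\F_i$, then (E) shows that the closed faces $\C^\vee\cap\F_i^\perp$ of $\C^\vee$ decrease strictly, and all three conclusions hold. In view of Lemma~\ref{l:H1}, we can thus assume that
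\begin{align}\label{eq:nonsolid}
 \G=\F[e]\ \text{ is not solid for some }e\in\C.
\end{align}

\subsection{Chains in \texorpdfstring{$\C^\vee$}{the dual cone}}

We write $V=\cspan\G$ and $\sP=\sP_\G$.

\begin{Lemma}\label{l:psi}
There is a weight $\psi$ on $\G$ with $\psi(e)<\infty$ that is not of the form $\la b,\cdot\ra$ for any $b\in V$.
\end{Lemma}

\begin{proof}
By \eqref{eq:nonsolid}, for each $n\geq1$ there is $z_n\in V$ with $|z_n|\leq1/n$ and $e+z_n\notin\G$. Separation gives $w_n\in\G^\vee$ with $|w_n|=n$ and $\la w_n,e+z_n\ra<0$. In particular, $\la w_n,e\ra\leq1$. For every nonnegative $c\in l^1$, the function $\sum_nc_n\la w_n,\cdot\ra$ is then a weight on $\G$ that is finite at $e$.

Suppose that each of these weights is represented by a vector in $V$. Then they are all finite, so the sequence $(\la w_n,x\ra)_n$ is bounded for each $x\in\G$. Since the span of $\G$ is dense in $V$, there is a unique linear map $L:l^1\to V$ such that
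\begin{align*}
 \la Lc,x\ra=\sum_nc_n\la w_n,x\ra,\quad\forall c\in l^1,\ \forall x\in\G.
\end{align*}
The right-hand side is continuous in $c$ for fixed $x$, so $L$ has a closed graph and is bounded. However, $L$ maps the $n$-th unit vector to $w_n$, whose norm is $n$.
\end{proof}

Fix such a weight $\psi$, and consider
\begin{align*}
 \Phi=\{b\in V:\ \psi(x)+\la b,x\ra\geq0,\ \forall x\in\G\}.
\end{align*}
This set is closed and convex, contains $0$, and satisfies
\begin{align}\label{eq:up}
 \Phi+\sP(\C^\vee)\subset\Phi.
\end{align}
The Fenchel--Moreau property allows us to move in the opposite direction as well.

\begin{Lemma}\label{l:down}
For every $b\in\Phi$, there is $v\in\C^\vee$ such that $\la v,e\ra>0$ and $b-\sP v\in\Phi$.
\end{Lemma}

\begin{proof}
Let $\phi$ be the weight equal to $\psi+\la b,\cdot\ra$ on $\G$ and to $\infty$ on $\C\setminus\G$. If $\phi(e)=0$, then the closed face $\{\phi=0\}$ contains $\F[e]=\G$, so that $\psi=\la-b,\cdot\ra$. This is excluded by Lemma~\ref{l:psi}. Hence $\phi^{**}(e)=\phi(e)>0$, and \eqref{eq:weight} gives $v\in\C^\vee$ with $\la v,e\ra>0$ and $\la v,\cdot\ra\leq\phi$. The last inequality means that $b-\sP v\in\Phi$.
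\end{proof}

Call a nonempty closed convex set $A\subset\Phi$ \textit{extremal} if $b,b'\in A$ whenever $b,b'\in\Phi$ and $\lambda b+(1-\lambda)b'\in A$ for some $\lambda\in(0,1)$. To such a set we attach the closed cone
\begin{align*}
 \cN(A)=\{v\in\C^\vee:\ A+r\sP v\subset A,\ \forall r\geq0\}.
\end{align*}

\begin{Lemma}\label{l:descent}
If $A$ is extremal, then $\cN(A)$ is a closed face of $\C^\vee$, and there is an extremal set $A'\subset A$ such that $\cN(A')\subsetneq\cN(A)$.
\end{Lemma}

\begin{proof}
We first observe that, for $v\in\C^\vee$,
\begin{align}\label{eq:recession}
 \text{if }b\in A\text{ and }b+t\sP v\in A\text{ for some }t>0,\quad\text{then }v\in\cN(A).
\end{align}
Indeed, \eqref{eq:up} and extremality give $b+s\sP v\in A$ for all $s>t$. For $b'\in A$ and $r\geq0$, the points $(1-\frac rs)b'+\frac rs(b+s\sP v)$ belong to $A$ for large $s$ and converge to $b'+r\sP v$ as $s\to\infty$.

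Fix $b\in A$. If $v',v''\in\C^\vee$ and $v'+v''\in\cN(A)$, then the midpoint of $b+2\sP v'$ and $b+2\sP v''$ lies in $A$. Both points are in $\Phi$, hence in $A$, and \eqref{eq:recession} gives $v',v''\in\cN(A)$. So $\cN(A)$ is a face.

Let $v$ be given by Lemma~\ref{l:down} for this $b$. As $b\pm\sP v\in\Phi$, extremality and \eqref{eq:recession} imply $v\in\cN(A)$. Since $\psi(e)<\infty$ and $\la\sP v,e\ra>0$, the point $a=b-t\sP v$ lies outside $\Phi$ for some large $t$. Set
\begin{align*}
 p=\Pi_Aa,\qquad\tau=p-a\neq0,\qquad A'=\{b'\in A:\ \la\tau,b'-p\ra=0\}.
\end{align*}
The set $A'$ contains $p$, and it is extremal by \eqref{eq:proj}. By \eqref{eq:recession}, we have $\cN(A')\subset\cN(A)$. Finally,
\begin{align*}
 t\la\tau,\sP v\ra=\la\tau,b-a\ra=\la\tau,b-p\ra+|\tau|^2>0.
\end{align*}
Hence $p+\sP v\notin A'$, and so $v\notin\cN(A')$.
\end{proof}

Starting from $A=\Phi$ and applying Lemma~\ref{l:descent} repeatedly, we obtain part (1).

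\subsection{Chains in \texorpdfstring{$\C$}{the cone}}\label{s:transfer}

Part (2) and the locally compact case of part (3) follow from (E), \eqref{eq:nonsolid} and Proposition~\ref{p:primal}. Suppose now that $\C^\vee$ has the Fenchel--Moreau property, and let $\cN_1\supsetneq\cN_2\supsetneq\cdots$ be closed faces of $\C^\vee$. Lemma~\ref{l:weight} gives (E) for $\C^\vee$. Thus, for each $i$, some element of $\C$ is orthogonal to $\cN_{i+1}$ but not to $\cN_i$. The closed faces $\C\cap\cN_i^\perp$ therefore increase strictly. Together with part (1), this completes the proof of Theorem~\ref{th:main}.

\subsection{Proof of Corollary~\ref{cor:converse}}

In part (1), the sufficiency of (H1) and (H2) is Theorem~\ref{th:CX}. Assume the Fenchel--Moreau property. Then (H1) holds by Theorem~\ref{th:main}~(1). To obtain (H2), we combine the test functions used for \cite[Proposition~2.4]{CX} with a subtraction argument similar to the one in \cite[Theorem~2]{Pat}.

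Let $\F$ be a face, which is closed by (H1). For $w\in\F^\vee$, set
\begin{align*}
 \cM(w)=\{v\in\C^\vee:\ w-t\sP_\F v\in\F^\vee\text{ for some }t>0\}.
\end{align*}
Since $\sP_\F(\C^\vee)\subset\F^\vee$, this is a face of $\C^\vee$. Suppose that $\F^\vee\setminus\sP_\F(\C^\vee)$ is nonempty. By the chain condition, we can choose $w$ in this set with $\cM(w)$ minimal. Consider the weight equal to $\la w,\cdot\ra$ on $\F$ and to $\infty$ elsewhere. As $w\neq0$, it is positive at some point of $\F$. By \eqref{eq:weight}, there is $v\in\C^\vee$ with $\sP_\F v\neq0$ and $w-\sP_\F v\in\F^\vee$. Since $\F^\vee$ is closed and pointed, there is a largest $t\geq1$ such that $w'=w-t\sP_\F v\in\F^\vee$. Then $w'\notin\sP_\F(\C^\vee)$ and $\cM(w')\subset\cM(w)$, while $v\in\cM(w)\setminus\cM(w')$. This contradicts minimality and proves (H2).

\smallskip

For part (2), let $\C$ be self-dual. If it has the Fenchel--Moreau property and no infinite chain of closed faces, then Theorem~\ref{th:main} gives (H1). All faces of $\C^\vee=\C$ are then closed, so part (1) gives (H2). Conversely, assume (H1) and (H2). Theorem~\ref{th:CX} gives the Fenchel--Moreau property, and Lemma~\ref{l:H1} excludes infinite strictly increasing sequences of closed faces. By the argument in Section~\ref{s:transfer}, it excludes strictly decreasing ones too. Since every infinite chain contains a strictly monotone infinite sequence, the proof is complete.

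\subsection{Proof of Corollary~\ref{cor:perfect}}

One direction is contained in Theorem~\ref{th:CX}. Assume the Fenchel--Moreau property. If (H1) holds, then every face is closed and solid, hence also self-dual, and $\C$ is perfect. Otherwise, Theorem~\ref{th:main} gives closed faces $\cN_1\supsetneq\cN_2\supsetneq\cdots$ of $\C^\vee=\C$. By (E), there is $v_i\in\C^\vee$ orthogonal to $\cN_{i+1}$ but not to $\cN_i$. The vector $\sP_{\cN_i}v_i$ is nonzero, is orthogonal to $\cN_{i+1}$, and belongs to $\cN_i^\vee=\cN_i$. Normalizing these vectors produces an infinite orthonormal sequence in $\C$, contrary to the assumption.

\section{Examples}\label{s:examples}

We study a family of deformations of the circular cone, which contains both cones in Theorem~\ref{th:examples}, and then the orthant. In this section, $\N=\{0,1,2,\dots\}$ and $\cH=l^2(\N)$, with standard basis $(e_n)_{n\in\N}$.

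\subsection{Deformed circular cones}

Let $\alpha=(\alpha_n)_{n\geq1}$ and $\beta=(\beta_n)_{n\geq1}$ be sequences of positive numbers. For arbitrary real sequences $x,y\in\R^\N$, set
\begin{align*}
 Tx=\big(x_n^+/\alpha_n,\ x_n^-/\beta_n\big)_{n\geq1},\qquad Uy=\big(\alpha_ny_n^-,\ \beta_ny_n^+\big)_{n\geq1}.
\end{align*}
We write $|Tx|$ and $|Uy|$ for their $l^2$ norms, which may be infinite, and define
\begin{align*}
 \widehat\C_{\alpha,\beta}=\{x\in\R^\N:\ |Tx|\leq x_0\},\qquad\C_{\alpha,\beta}=\widehat\C_{\alpha,\beta}\cap\cH.
\end{align*}
Note that $y\in\widehat\C_{1/\beta,1/\alpha}$ if and only if $|Uy|\leq y_0$. The map $T$ is positively homogeneous, and $0\leq T(x+x')\leq Tx+Tx'$ coordinatewise. Together with Fatou's lemma, this shows that $\C_{\alpha,\beta}$ is a closed cone. It is pointed, its span contains all finitely supported vectors, and its finitely supported elements are dense in it by truncation.

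\smallskip

The choice $\alpha=\beta=1$ gives the circular cone treated in \cite{CX}. The choice $\beta=1/\alpha$ is suggested by the known fact that the classical conjugate of $g(t)=\frac12(t^+/a)^2+\frac12(at^-)^2$ is $g(-t)$; see \cite{IRR} for fixed points of this kind.

\begin{Lemma}\label{l:dual}
A sequence $y\in\R^\N$ belongs to $\widehat\C_{1/\beta,1/\alpha}$ if and only if $\sum_nx_ny_n\geq0$ for all finitely supported $x\in\C_{\alpha,\beta}$. In this case, $\phi_y(x)=\sum_{n\geq0}x_ny_n$ defines a weight on $\C_{\alpha,\beta}$. In particular, $\C_{\alpha,\beta}^\vee=\C_{1/\beta,1/\alpha}$.
\end{Lemma}

\begin{proof}
Let $|Uy|\leq y_0$ and $x\in\C_{\alpha,\beta}$. Since $(x_ny_n)^-=x_n^+y_n^-+x_n^-y_n^+$, the negative terms of the series are summable, and
\begin{align}\label{eq:phi_y}
 \phi_y(x)=\big(x_0y_0-\la Tx,Uy\ra\big)+\sum_{n\geq1}(x_ny_n)^+.
\end{align}
Both terms are nonnegative, the first by the Cauchy--Schwarz inequality. The series defining $\la Tx,Uy\ra$ converges uniformly on bounded subsets of $\C_{\alpha,\beta}$, so the first term is continuous. The second is l.s.c. Additivity and homogeneity follow by passing to the limit in the partial sums. Hence $\phi_y$ is a weight.

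For the converse, testing with $e_0$ gives $y_0\geq0$. Let $\rho$ be the norm of the first $N$ pairs in $Uy$. Take $x_0=\rho$, take $x_n=\alpha_n^2y_n^--\beta_n^2y_n^+$ for $1\leq n\leq N$, and take $x_n=0$ for $n>N$. Then $|Tx|=\rho$ and $\sum_nx_ny_n=\rho(y_0-\rho)$. So $\rho\leq y_0$, and we let $N\to\infty$.
\end{proof}

\begin{Lemma}\label{l:extreme}
If $x',x''\in\widehat\C_{\alpha,\beta}$ and $x=x'+x''$ satisfies $|Tx|=x_0$, then $x'$ and $x''$ are nonnegative multiples of $x$.
\end{Lemma}

\begin{proof}
Equality must hold throughout
\begin{align*}
 x_0=|Tx|\leq|Tx'+Tx''|\leq|Tx'|+|Tx''|\leq x_0'+x_0''.
\end{align*}
In particular, $x_0'=|Tx'|$ and $x_0''=|Tx''|$. If $Tx'=0$, then $x'=0$. Otherwise, equality in the triangle inequality gives $Tx''=\lambda Tx'=T(\lambda x')$ for some $\lambda\geq0$, and hence $x''=\lambda x'$.
\end{proof}

\begin{Prop}\label{p:family}
Let $\C=\C_{\alpha,\beta}$.
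\begin{enumerate}
 \item A face of $\C$ that is neither $\{0\}$ nor a ray contains all $x\in\C$ with $|T(-x)|<\infty$. In particular, it is dense in $\C$.
 \item The cone $\C$ satisfies {\rm(H2)}.
 \item The cone $\C$ has the Fenchel--Moreau property if and only if $\inf_n\min\{\alpha_n,\beta_n\}>0$.
\end{enumerate}
\end{Prop}

\begin{proof}
Let $\F$ be a face. If $|Tz|=z_0$ for all $z\in\F$, then Lemma~\ref{l:extreme}, applied to sums of two elements of $\F$, shows that $\F$ is $\{0\}$ or a ray. Otherwise, some $z\in\F$ satisfies $\eps e_0\preceq z$ for small $\eps>0$, and so $e_0\in\F$. Any $x\in\C$ with $|T(-x)|<\infty$ satisfies $\eps x\preceq e_0$ for small $\eps>0$, and thus belongs to $\F$. This proves (1).

If $\F$ is dense, then $\F^\vee=\C^\vee$ and $\sP_\F$ is the identity. If $\F$ is a ray, then $\F^\vee=\F$ is generated by $\sP_\F e_0$, and $e_0\in\C^\vee$. This proves (2).

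If the infimum in (3) is positive, then $|Tx|\leq M|x|$ on $\cH$ for some $M$. So $e_0$ is an interior point of $\C$, and (1) shows that the faces are $\{0\}$, rays and $\C$. Theorem~\ref{th:CX} then applies. Conversely, assume the Fenchel--Moreau property. By (1), chains of closed faces have length at most two, so Theorem~\ref{th:main}~(2) shows that $\C$ has an interior point $x$. For some $\eps>0$, we have $x\pm2\eps e_n\in\C$ for all $n$. Once $n$ is large enough that $|x_n|\leq\eps$, this gives $\eps\leq x_0\min\{\alpha_n,\beta_n\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:examples}]
We first show that
\begin{align}\label{eq:zero}
 \text{if }|Uy|=y_0\text{ and }y\notin\cH,\quad\text{then }\phi_y^{**}=0.
\end{align}
Let $v\in\C_{\alpha,\beta}^\vee$ satisfy $\la v,\cdot\ra\leq\phi_y$. By Lemma~\ref{l:dual}, both $v$ and $y-v$ belong to $\widehat\C_{1/\beta,1/\alpha}$. Lemma~\ref{l:extreme}, applied to this cone, shows that $v$ is a multiple of $y$. Since $v\in\cH$ and $y\notin\cH$, we get $v=0$. Now \eqref{eq:zero} follows from \eqref{eq:weight}.

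\smallskip

For part (1), take $\alpha_n=n$ and $\beta_n=1/n$, which gives the cone \eqref{eq:egg}. It is self-dual by Lemma~\ref{l:dual}. Hypothesis (H2) and the description of the faces come from Proposition~\ref{p:family}. The function \eqref{eq:egg_f} is $\phi_y$ for
\begin{align*}
 y_0=\pi/\sqrt6,\qquad y_n=1\ \text{ for even }n\geq2,\qquad y_n=-n^{-2}\ \text{ for odd }n.
\end{align*}
We have $|Uy|^2=\sum_{n\geq1}n^{-2}=y_0^2$ and $y\notin\cH$. Hence $f$ is a weight, and $f^{**}=0$ by \eqref{eq:zero}. It is finite at all finitely supported points. Suppose that $f(x)=0$ for some nonzero $x$ in the cone. Then $x_0>0$, and \eqref{eq:phi_y} gives $\la Tx,Uy\ra=x_0y_0$. Equality in the Cauchy--Schwarz inequality forces $Tx=\lambda Uy$ for some $\lambda>0$. Thus $x_n=\lambda$ for every odd $n$, which contradicts $x\in\cH$.

\smallskip

For part (2), take $\alpha_n=\beta_n=1/n$. This is the cone over a compact ellipsoid, a familiar source of extreme points without supporting hyperplanes. Since $|T(-x)|=|Tx|$, Proposition~\ref{p:family} shows that its nonzero proper faces are rays and that (H2) holds. Let $y_0=\pi/\sqrt6$ and $y_n=1$ for $n\geq1$. Again $|Uy|=y_0$ and $y\notin\cH$, so $f=\phi_y$ is a weight with $f^{**}=0$, while $f(e_0)>0$. On the cone, we have
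\begin{align*}
 \sum_{n>N}|x_n|\leq x_0\Big(\sum_{n>N}n^{-2}\Big)^{\frac12}.
\end{align*}
The series defining $f$ therefore converges uniformly on bounded sets, so $f$ is real-valued and continuous.
\end{proof}

\subsection{The infinite-dimensional orthant}\label{s:orthant}

The cone $\C=\{x\in\cH:x_n\geq0,\ \forall n\}$ has empty interior, so it violates (H1) and is not perfect. Its closed faces are the coordinate orthants, which are self-dual. For completeness, we verify that it has the Fenchel--Moreau property.

Let $f\in\Gamma_\nearrow(\C)$, and let $\sP_N$ be the projection onto the first $N$ coordinates. Monotonicity gives $f\circ\sP_N\leq f$, and lower semicontinuity then gives $f=\sup_Nf\circ\sP_N$. By the identity on $[0,\infty)^N$, each $f\circ\sP_N$ is a supremum of affine functions with slopes in $\C^\vee$. The same is therefore true of $f$, and so $f=f^{**}$. Hence the chain conditions in Corollary~\ref{cor:converse} and the condition on orthonormal sequences in Corollary~\ref{cor:perfect} cannot be omitted.

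\end{document}
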